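\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\+}[1]{\vec{#1}}
\newcommand\norm[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{cycle}{Cycle}

\newcommand{\x}{\vec{x}}
\newcommand{\y}{\vec{y}}
\newcommand{\z}{\vec{z}}
\newcommand{\s}{\vec{s}}
\newcommand{\e}{\vec{e}}
\newcommand{\w}{\vec{w}}
\newcommand{\0}{\vec{0}}
\newcommand{\dx}{\vec{\Delta x}}
\newcommand{\dy}{\vec{\Delta y}}
\newcommand{\dz}{\vec{\Delta z}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Potential Reduction Method for Linear Programming with Weakly
  Correlated Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
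\maketitle

\begin{abstract}
Interior point methods are analysed for directions whose angle with the Newton
direction is only known to have cosine at least $\gamma$, where $\gamma$ may be
as small as $1/\sqrt n$. Existing methods, combined with iterative refinement,
need $O(\sqrt nL/\gamma^2)$ such directions, and potential reduction with a line
search is shown to do no better. Replacing the line search by a restarted
subspace search lowers the bound to $O(\sqrt nL\gamma^{-1}\ln(2/\gamma))$, from a
feasible point or, through the self-dual embedding, from an infeasible one. No
structure is assumed of the solver that supplies the directions. A lower bound
shows that the dependence on $n$ and $\gamma$ is optimal among deterministic
methods up to the factor $\ln(2/\gamma)$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A primal-dual interior point method (IPM) spends most of its time on linear
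systems, which for large problems are often solved only approximately. Schork
and Gondzio \cite{schork2016} showed that the potential reduction methods of
\cite{kojima1991,mizuno1995} tolerate such errors. With $n$ variables, potential
parameter $\nu\ge\sqrt n$ and $L$ digits of accuracy, their feasible method takes
$O(\nu L)$ iterations and their infeasible method $O(\nu(n+\nu)^2L)$. Both
theorems assume a tolerance that is independent of $n$. In the feasible case
their conditions confine the direction to within $45^\circ$ of the Newton
direction.

This paper admits any acute angle and determines what the loss of accuracy
costs. If the cosine of the angle is at least $\gamma$, then $O(\gamma^{-2})$
rounds of iterative refinement restore a fixed relative accuracy, so that the
best known bounds \cite{schork2016,gondzio2013,mohammadi2023} become
$O(\sqrt nL/\gamma^2)$. It is proved here that
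$O(\sqrt nL\gamma^{-1}\ln(2/\gamma))$ directions suffice for all
$\gamma\ge1/\sqrt n$, and that $\Omega(\sqrt n/\gamma)$ are necessary for
$1/\sqrt n\le\gamma\le1/2$. For example, if a call to the solver reduces the
residual only by the factor $1-1/\sqrt n$, the bound drops from $O(nL)$ to
$O(n^{3/4}L\ln n)$, and the exponent $3/4$ is sharp.

We consider the problems
\begin{alignat}{2}
  \label{eq:primal}
  &\text{minimize }\+c^T\x &\quad& \text{subject to }A\x=\+b,\;\x\ge\0, \\
  \label{eq:dual}
  &\text{maximize }\+b^T\y && \text{subject to }A^T\y+\z=\+c,\;\z\ge\0,
\end{alignat}
where $A\in\mathbb R^{m\times n}$ has rank $m$. A feasible point with
$(\x,\z)>\0$ is called strictly feasible. We write $X:=\diag(\x)$, likewise for
other vectors, and $\e$ for a vector of ones. Progress is measured by the
potential function of Tanabe, Todd and Ye \cite{tanabe1988,todd1990},
\begin{equation*}
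  \phi(\x,\z):=(n+\nu)\ln(\x^T\z)-\sum_{i=1}^n\ln(x_iz_i)-n\ln n,
\end{equation*}
which is at least $\nu\ln(\x^T\z)$ by the inequality of the arithmetic and
geometric means. A \emph{feasible direction} is a solution to
\begin{equation}
  \label{eq:feasdir}
  A\dx=\0,\qquad A^T\dy+\dz=\0.
\end{equation}
As in \cite{schork2016}, the solver respects these equations and commits its
error in the linearised complementarity conditions.

\section{The Subspace Potential Reduction Method}
\label{sec:algorithm}

At a strictly feasible point and for $\mu>0$ let
\begin{equation*}
  D:=X^{1/2}Z^{-1/2},\quad \w:=(XZ)^{1/2}\e,\quad \+r:=\mu W^{-1}\e-\w.
\end{equation*}
The residual $\+\xi$ of a feasible direction is defined by
\begin{equation}
  \label{eq:residual}
  D^{-1}\dx+D\dz=\+r+\+\xi,
\end{equation}
so that the Newton direction has $\+\xi=\0$. For $\gamma\in(0,1]$ we call a
feasible direction a \emph{$\gamma$-direction} if $\+r+\+\xi\ne\0$ and, in the
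Euclidean norm,
\begin{equation}
  \label{eq:angle}
  \+r^T(\+r+\+\xi)\ge\gamma\norm{\+r}\norm{\+r+\+\xi}.
\end{equation}
This is the only condition on the residual, and it can be tested in $O(n)$
operations. For $\+r\ne\0$ it follows from $\norm{\+\xi}\le\kappa\norm{\+r}$ with
$\gamma=\sqrt{1-\kappa^2}$, for any $\kappa<1$.

We abbreviate $\s:=(\x,\z)$ and $\+d:=(\dx,\dz)$. The variable $\y$ is carried
along implicitly. The upper bounds use \eqref{eq:feasdir} only through
\begin{equation}
  \label{eq:orth}
  \dx^T\dz=0\quad\text{for all feasible directions.}
\end{equation}
In particular $\x^T\z$ is affine on the feasible set, and there the function
\begin{equation*}
  \psi_\mu(\s):=\sum_{i=1}^nh(x_iz_i/\mu),\qquad h(t):=t-1-\ln t\ge0,
\end{equation*}
is the sum of an affine function and a logarithmic barrier. Let $J=2^\ell$ be the
smallest power of two with $J\ge64/\gamma^2$, and let
\begin{equation*}
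  \bar\delta:=\frac{J}{600(\ell+1)^2},\qquad \lambda:=1+\ln(1/\gamma).
\end{equation*}
Then $J=O(\gamma^{-2})$, $\ell=O(\lambda)$ and $\gamma\lambda\le1$. Both
algorithms are built from the following procedure, which keeps $\mu$ fixed and
searches the span of the directions that it has received.

\begin{cycle}
  Given a strictly feasible $\s^0$, $\mu>0$ and $\delta>0$. Set
  $\eta:=\frac12\sqrt{\min(1,\delta)/J}$, $\mathcal V_0:=\{\0\}$ and $j:=0$.
  \begin{enumerate}
    \item Obtain a $\gamma$-direction $\+d^j$ at $\s^j$ and set
      $\mathcal V_{j+1}:=\mathcal V_j+\spn\{\+d^j\}$.
    \item Find a positive $\s^{j+1}\in\s^0+\mathcal V_{j+1}$ with
      $\psi_\mu(\s^{j+1})\le\psi_\mu(\s^j)$ that satisfies at least one of
      \begin{subequations}
      \begin{align}
        \label{eq:success}
        \psi_\mu(\s^{j+1})&\le\psi_\mu(\s^0)-\delta,\\
        \label{eq:stationary}
        |\nabla\psi_\mu(\s^{j+1})^T\+d|&\le\eta\norm{(S^{j+1})^{-1}\+d}
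        \quad\text{for all }\+d\in\mathcal V_{j+1}.
      \end{align}
      \end{subequations}
    \item If \eqref{eq:success} holds, return $\s^{j+1}$. Otherwise increase $j$
      by one and go to 1.
  \end{enumerate}
\end{cycle}

Step 2 is a smooth convex problem in at most $j+1$ unknowns and does not involve
$A$. Its cost is bounded in Remark~\ref{rem:cost}. The feasible method runs one
cycle where the method of \cite{schork2016} makes one line search.

\begin{algorithm}
  \label{alg:feasible}
  Given a strictly feasible $(\x^0,\y^0,\z^0)$, $\eps>0$, $\gamma\in(0,1]$ and
  $\nu\ge\sqrt n$. Set $\delta:=\min\{\bar\delta,\nu^2/(4(n+\nu))\}$.
  \begin{enumerate}
    \item Stop if the current point has $\x^T\z\le\eps$.
    \item Run a cycle from the current point with $\mu:=\x^T\z/(n+\nu)$ and
      $\delta$. Move to the point that it returns and go to 1.
  \end{enumerate}
\end{algorithm}

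The main result is the following bound, whose proof is completed in
Section~\ref{sec:proof1}.

\begin{theorem}
  \label{thm:feasible}
  Let $L\ge1$ satisfy $\phi(\x^0,\z^0)+\nu\ln(1/\eps)\le\nu L$. For every choice
  of the $\gamma$-directions, Algorithm~\ref{alg:feasible} stops after at most
  \begin{equation}
    \label{eq:count}
    \bigl(600(\ell+1)^2\nu+(5+4n/\nu)J\bigr)L
  \end{equation}
  directions. If $\gamma\ge1/\sqrt n$ and $\nu=\sqrt n/(\gamma\lambda)$, this is
  \begin{equation}
    \label{eq:main}
    O\Bigl(\frac{\sqrt n\,L}{\gamma}\ln\frac2\gamma\Bigr)
  \end{equation}
  with an absolute constant.
\end{theorem}

For fixed $\gamma$ the bound \eqref{eq:count} is $O(\nu L)$ for all
$\nu\ge\sqrt n$. Since $\phi/\nu$ does not increase with $\nu$, a value of $L$
that is valid for $\nu=\sqrt n$ remains valid for the larger $\nu$ in
\eqref{eq:main}.

When no feasible point is known we use the self-dual embedding of Ye, Todd and
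Mizuno \cite{ye1994}. For $\rho>0$ let $N:=n+1$, $\bar{\+b}:=\rho A\e-\+b$,
$\bar{\+c}:=\rho\e-\+c$ and $\bar g:=\rho\+c^T\e+\rho^2$, and consider
\begin{equation}
  \label{eq:embedding}
  \begin{aligned}
    A\x-\tau\+b&=\theta\bar{\+b}, &
    \+c^T\x-\+b^T\y+\sigma&=\theta\bar g,\\
    A^T\y+\z-\tau\+c&=\theta\bar{\+c},\qquad &
    \bar{\+c}^T\x-\bar{\+b}^T\y+\bar g\tau&=N\rho^2.
  \end{aligned}
\end{equation}
The $N$-vectors $\hat\x:=(\x,\tau)$ and $\hat\z:=(\z,\sigma)$ take the place of
$\x$ and $\z$ in all definitions above, and a feasible direction is now a
difference of two solutions to \eqref{eq:embedding}.

\begin{algorithm}
  \label{alg:infeasible}
  Given $\rho>0$, $0<\eps<n\rho^2$ and $1/\sqrt N\le\gamma\le1$. Set
  $\nu:=\sqrt N/(\gamma\lambda)$, $\eps':=\eps/(56N)^2$ and
  $\mu':=\eps'/(N+\nu)$.
  \begin{enumerate}
    \item Apply Algorithm~\ref{alg:feasible} with tolerance $\eps'$ to
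      \eqref{eq:embedding}, starting from $\x=\z=\rho\e$, $\y=\0$,
      $\tau=\theta=1$, $\sigma=\rho^2$.
    \item While $\psi_{\mu'}>1$ at the current point, run a cycle with $\mu'$ and
      $\delta:=\min\{\bar\delta,\psi_{\mu'}/2\}$.
    \item If $\tau\ge1/(28N)$, return $(\x,\y,\z)/\tau$. Otherwise report
      failure.
  \end{enumerate}
\end{algorithm}

Section~\ref{sec:proof2} shows that this reaches the same alternative as the
infeasible method of \cite{schork2016}.

\begin{theorem}
  \label{thm:infeasible}
  The number of directions used by Algorithm~\ref{alg:infeasible} is bounded by
  \eqref{eq:main} with $L:=\ln(N^2\rho^2/\eps)$. A returned point $(\x,\y,\z)$
  satisfies $(\x,\z)>\0$, $\x^T\z\le\eps$ and
  \begin{equation*}
    \norm{(A\x-\+b,A^T\y+\z-\+c)}\le
    \frac{\eps}{n\rho^2}\norm{(\bar{\+b},\bar{\+c})}.
  \end{equation*}
  If failure is reported, then \eqref{eq:primal}--\eqref{eq:dual} has no optimal
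  solution with $\norm{(\x^*,\z^*)}_\infty\le\rho$.
\end{theorem}

For the lower bounds we need two classes of methods. A \emph{line search method}
repeatedly sets $\mu=\x^T\z/(n+\nu)$, obtains a $\gamma$-direction, and takes any
step $\alpha\ge0$ along it that does not increase $\phi$.

A \emph{black-box method} works on the problems with $m=\lfloor n/2\rfloor$,
$\+b=A\e$ and $\+c=\e$, for which $\x=\z=\e$ is feasible with gap $n$. It is not
shown $A$ or $\+b$. In each call it submits \emph{any} positive diagonal $D$ and
\emph{any} $\+r\ne\0$, and receives the part $(\dx,\dz)$ of a nonzero feasible
direction that satisfies \eqref{eq:residual}--\eqref{eq:angle}. Between calls it
may perform arbitrary deterministic computations. The next theorem is proved in
Section~\ref{sec:proof3}.

\begin{theorem}
  \label{thm:lower}
  \begin{enumerate}
    \item[(a)] Let $n\ge2$ and $\gamma\le1/2$. A black-box method that always
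      returns a feasible pair $(\x,\z)$ with $\x^T\z<n/3$ makes at least
      $\min\{n,\sqrt n/\gamma\}/102$ calls in the worst case.
    \item[(b)] Let $n\ge10^4$, $\sqrt n\le\nu\le n$, $\gamma\le10^{-3}$ and
      $L\ge1$. There are a linear program, a strictly feasible point with
      $\phi-\nu\ln(\x^T\z)\le\ln(8n)$ and a rule for choosing $\gamma$-directions
      such that every line search method needs at least $\nu L/(400\gamma^2)$
      steps to reduce $\x^T\z$ by the factor $\exp(-L)$.
  \end{enumerate}
\end{theorem}

Algorithm~\ref{alg:feasible} is a black-box method and performs the task in (a)
with $L=\ln4$. Hence for $1/\sqrt n\le\gamma\le1/2$ it is optimal for this task
up to the factor $\ln(2/\gamma)$.

Both upper bounds rest on one lemma. It says that $J$ directions, the order of
work that refinement spends on a single Newton system, reduce $\psi_\mu$ by an
amount of order $J/\ln^2J$ rather than by a constant.

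\begin{lemma}
  \label{lem:cycle}
  If $0<\delta\le\bar\delta$ and $\psi_\mu(\s^0)\ge2\delta$, then a cycle returns
  after at most $J$ directions.
\end{lemma}

\begin{proof}
  Three inequalities for $t>0$ and $|f|\le1/4$ will be used:
  \begin{subequations}
  \begin{align}
    \label{eq:h1} 1-\min(t,1/t)&\le\sqrt{2h(t)},\\
    \label{eq:h2} |\ln t|&\le\sqrt{2h(t)}+h(t),\\
    \label{eq:h3} f\cdot(t-1)&\le h(t)/2+2f^2.
  \end{align}
  \end{subequations}
  The first is Taylor's theorem at $t=1$ with $h''(t)=t^{-2}$. The second follows
  from $h(t)\ge(\ln t)^2/2$ if $t\ge1$, and from $-\ln t=1-t+h(t)$ and
  \eqref{eq:h1} if $t<1$. The third holds because the maximum of $2f(t-1)-h(t)$
  over $t$ is $-2f-\ln(1-2f)\le4f^2$.

  Dividing $\s$ by $\sqrt\mu$, we may assume that $\mu=1$ and drop it from the
  notation. At every positive point
  $r_i^2=w_i^2+w_i^{-2}-2=h(w_i^2)+h(w_i^{-2})$, so that
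  \begin{equation}
    \label{eq:rw}
    \norm{\+r}^2\ge\psi(\s),\qquad w_i^{-2}\le2+r_i^2.
  \end{equation}
  Suppose that \eqref{eq:success} fails for $\s^1,\dots,\s^J$. Then
  \begin{equation}
    \label{eq:slow}
    \psi(\s^0)-\psi(\s^J)<\delta,\qquad
    \norm{\+r^j}^2\ge\psi(\s^j)>\delta\quad(0\le j\le J).
  \end{equation}
  We derive a contradiction by estimating a determinant from both sides.

  By \eqref{eq:orth} and polarisation, $(\z^j,\x^j)^T\+d=(\z^0,\x^0)^T\+d$ for
  every feasible direction $\+d$. Let $-\+f^j$ be the orthogonal projection of
  $S^j\nabla\psi(\s^j)$ onto $(S^j)^{-1}\mathcal V_j$, and define
  \begin{equation*}
    \+g^j:=(\z^0,\x^0)-(S^j)^{-1}(\e-\+f^j).
  \end{equation*}
  Then $\norm{\+f^j}\le\eta\le1/16$ by \eqref{eq:stationary}, and for feasible
  directions $\+d$
  \begin{equation}
    \label{eq:g}
    (\+g^j)^T\+d=\nabla\psi(\s^j)^T\+d+(\+f^j)^T(S^j)^{-1}\+d,
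    \qquad \+g^j\perp\mathcal V_j.
  \end{equation}

  \emph{Movement of the coordinates.}
  Let $0\le a<b\le J$ and $t_i:=s_i^a/s_i^b$. Since $\s^a-\s^b\in\mathcal V_b$,
  equations \eqref{eq:orth} and \eqref{eq:g} give
  \begin{align*}
    \sum_{i=1}^{2n}h(t_i)
    &=\psi(\s^a)-\psi(\s^b)-\nabla\psi(\s^b)^T(\s^a-\s^b)\\
    &=\psi(\s^a)-\psi(\s^b)+\sum_{i=1}^{2n}f_i^b(t_i-1).
  \end{align*}
  With \eqref{eq:h3} and $4\eta^2\le\delta/J$ this yields
  \begin{equation}
    \label{eq:bregman}
    \sum_{i=1}^{2n}h(s_i^a/s_i^b)\le2\bigl(\psi(\s^a)-\psi(\s^b)\bigr)+\delta/J.
  \end{equation}
  For $k=0,\dots,\ell$ divide $[0,J]$ into intervals $[a,b]$ of length $2^k$, and
  let $B_{ki}$ be the sum of $h(s_i^a/s_i^b)$ over these intervals. Summing
  \eqref{eq:bregman} and using \eqref{eq:slow} shows that
  \begin{equation}
    \label{eq:level}
    \sum_{i=1}^{2n}B_{ki}\le3\delta\quad\text{for each }k.
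  \end{equation}
  Let $\overline s_i$ and $\underline s_i$ be the largest and the smallest of
  $s_i^0,\dots,s_i^J$, and let $\omega_i:=\ln(\overline s_i/\underline s_i)$. By
  the binary expansion of $j$, the interval $[0,j]$ is composed of at most one
  of the above intervals of each length. Hence \eqref{eq:h2} implies
  $\omega_i\le2\sum_k(\sqrt{2B_{ki}}+B_{ki})$. For every set
  $I\subseteq\{1,\dots,2n\}$ of $J$ indices, \eqref{eq:level}, the
  Cauchy--Schwarz inequality and $\delta\le\bar\delta$ now give
  \begin{equation}
    \label{eq:osc}
    \sum_{i\in I}\omega_i\le2(\ell+1)\bigl(\sqrt{6J\delta}+3\delta\bigr)
    \le0.21J.
  \end{equation}

  \emph{Lower estimate.}
  Let $T^j:=\diag(D^j,(D^j)^{-1})$, where $D^j$ is the scaling matrix at $\s^j$.
  Normalise the directions so that $\norm{(T^j)^{-1}\+d^j}=1$. By
  \eqref{eq:orth} this means that the left-hand side of \eqref{eq:residual} is a
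  unit vector. Because $T^j\nabla\psi(\s^j)=-(\+r^j,\+r^j)$, condition
  \eqref{eq:angle} reads $-\nabla\psi(\s^j)^T\+d^j\ge\gamma\norm{\+r^j}$. The
  diagonal entries of $(S^j)^{-1}T^j$ are the numbers $1/w_i^j$, so by
  \eqref{eq:rw} and \eqref{eq:slow}
  \begin{equation*}
    \bigl((\+f^j)^T(S^j)^{-1}\+d^j\bigr)^2
    \le\eta^2\bigl(2+\norm{\+r^j}^2\bigr)
    \le\frac{2\delta+\norm{\+r^j}^2}{4J}\le\frac{\gamma^2}{64}\norm{\+r^j}^2.
  \end{equation*}
  Thus $|(\+g^j)^T\+d^j|\ge\frac78\gamma\norm{\+r^j}$. Define the $J\times J$
  matrix $M$ by
  \begin{equation*}
    M_{ij}:=(\+g^i-\+g^{i+1})^T\+d^j,\qquad 0\le i,j<J.
  \end{equation*}
  By \eqref{eq:g} it is upper triangular with diagonal entries
  $(\+g^j)^T\+d^j$. Therefore
  \begin{equation}
    \label{eq:detlow}
    |\det M|^{2/J}\ge\tfrac{49}{64}\gamma^2R^2,\qquad
    R:=\min_{0\le j<J}\norm{\+r^j}.
  \end{equation}
  In particular $M$ is nonsingular and $J\le2n$.

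  \emph{Upper estimate.}
  Let $\overline T$ be the entrywise maximum of $T^0,\dots,T^J$. Write
  $M=G^T\Lambda H$, where $\Lambda:=\underline S^{-1}\overline T$ is diagonal,
  $G$ has columns $\underline S(\+g^j-\+g^{j+1})$, and $H$ has columns
  $\overline T^{-1}\+d^j$. The columns of $H$ have norm at most $1$. By
  \eqref{eq:h1}, column $j$ of $G$ has norm at most
  \begin{equation*}
    \Bigl(2\sum_ih(s_i^j/s_i^{j+1})\Bigr)^{1/2}+2\eta.
  \end{equation*}
  By \eqref{eq:level} with $k=0$, the mean of these $J$ numbers is at most
  $(\sqrt6+1)\sqrt{\delta/J}\le\sqrt{12\delta/J}$. The Cauchy--Binet formula,
  followed by the inequalities of Cauchy--Schwarz and Hadamard, gives
  \begin{equation}
    \label{eq:detup}
    |\det M|^2\le\det(G^TG)\det(H^TH)\max_{|I|=J}\prod_{i\in I}\Lambda_{ii}^2
    \le\Bigl(\frac{12\delta}J\Bigr)^J\max_{|I|=J}\prod_{i\in I}\Lambda_{ii}^2.
  \end{equation}
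  Let $i'$ denote the index complementary to $i$, that is, $|i-i'|=n$. Let $\w$
  belong to an iterate with $\norm{\+r^j}=R$, and put $w_{n+i}:=w_i$. Then
  $\overline T_{ii}^2\le\overline s_i/\underline s_{i'}$ and
  $w_i^2\le\overline s_i\overline s_{i'}$, which implies
  \begin{equation*}
    \Lambda_{ii}^2\le w_i^{-2}\exp(2\omega_i+\omega_{i'}).
  \end{equation*}
  Apply \eqref{eq:osc} to $I$ and to $\{i':i\in I\}$, and bound the geometric
  mean of the $w_i^{-2}$ by their arithmetic mean. Each component of $\w$ occurs
  at most twice, so \eqref{eq:rw} gives
  \begin{equation*}
    \Bigl(\prod_{i\in I}\Lambda_{ii}^2\Bigr)^{1/J}
    \le\exp(0.63)\Bigl(2+\frac{2R^2}J\Bigr)\le4\Bigl(1+\frac{R^2}J\Bigr).
  \end{equation*}
  Together with \eqref{eq:detlow}, \eqref{eq:detup}, $\delta<R^2$ and
  $\delta\le J/600$ this shows that
  \begin{equation*}
    \frac{49}{64}\gamma^2R^2\le\frac{48}J\Bigl(\delta+\frac\delta JR^2\Bigr)
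    <\frac{49}JR^2,
  \end{equation*}
  which contradicts $J\ge64/\gamma^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:feasible}}
\label{sec:proof1}

It remains to translate between $\psi_\mu$ and $\phi$, which is done by two
standard relations.

\begin{lemma}
  \label{lem:phipsi}
  Let $\s=(\x,\z)>\0$ and $\mu=\x^T\z/(n+\nu)$. Then
  \begin{equation}
    \label{eq:phipsi}
    \psi_\mu(\s)=\phi(\s)-\nu\ln(\x^T\z)+nh(1+\nu/n)\ge\frac{\nu^2}{2(n+\nu)},
  \end{equation}
  and $\phi(\s')-\phi(\s)\le\psi_\mu(\s')-\psi_\mu(\s)$ for all $\s'>\0$.
\end{lemma}

\begin{proof}
  The identity is obtained by inserting the definitions. The inequality in
  \eqref{eq:phipsi} follows from $\phi\ge\nu\ln(\x^T\z)$ and
  $h(1+t)\ge t^2/(2(1+t))$ for $t\ge0$. For the last claim,
  \begin{equation*}
    \psi_\mu(\s')-\psi_\mu(\s)-\phi(\s')+\phi(\s)
    =(n+\nu)\,h\bigl((\x')^T\z'/\x^T\z\bigr)\ge0. \qedhere
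  \end{equation*}
\end{proof}

By \eqref{eq:phipsi} and the choice of $\delta$, Lemma~\ref{lem:cycle} applies to
each cycle of Algorithm~\ref{alg:feasible}. So each cycle uses at most $J$
directions, and by Lemma~\ref{lem:phipsi} it lowers $\phi$ by at least $\delta$.
A cycle is started only when $\phi\ge\nu\ln(\x^T\z)>\nu\ln\eps$. Hence there are
at most $1+\nu L/\delta$ cycles, and the number of directions is at most
\begin{equation*}
  J+J\nu L\Bigl(\frac1{\bar\delta}+\frac{4(n+\nu)}{\nu^2}\Bigr),
\end{equation*}
which is bounded by \eqref{eq:count}. The value $\nu=\sqrt n/(\gamma\lambda)$ is
admissible because $\gamma\lambda\le1$. It turns \eqref{eq:count} into
$O((\lambda\sqrt n/\gamma+\gamma^{-2})L)$, and $\gamma^{-2}\le\sqrt n/\gamma$
when $\gamma\ge1/\sqrt n$. This proves the theorem.

\begin{remark}
  \label{rem:cost}
  On $\s^0+\mathcal V_{j+1}$ the function $\psi_\mu$ is self-concordant, and
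  \eqref{eq:stationary} says that its Newton decrement is at most $\eta$. A
  damped Newton step at decrement $t$ lowers such a function by at least
  $t-\ln(1+t)$ and leaves a decrement of at most $2t^2$
  \cite[Section~4.1]{nesterov2004}. If step 2 is carried out by such steps from
  $\s^j$, then a whole cycle makes $O(1+\delta)$ steps with $t\ge1/4$ and
  $O(J\ln\ln(1/\eta))$ others. Each costs $O(nJ^2)$ operations. In both
  algorithms $\delta$ is bounded below by an absolute constant. Therefore the
  work outside the solver is $O(n\gamma^{-4}\ln(1+\lambda))$ times the stated
  bound on the number of directions, and $O(\gamma^{-2})$ vectors are stored.
\end{remark}

\section{Proof of Theorem~\ref{thm:infeasible}}
\label{sec:proof2}

We first recall why the preceding analysis applies to the embedding
\cite{ye1994}. The three homogeneous equations in \eqref{eq:embedding} imply
\begin{equation*}
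  \x^T\z+\tau\sigma=\theta(\bar{\+c}^T\x-\bar{\+b}^T\y+\bar g\tau).
\end{equation*}
Hence every solution has $\hat\x^T\hat\z=\theta N\rho^2$, and every feasible
direction has $\Delta\hat\x^T\Delta\hat\z=0$, which is \eqref{eq:orth}.

Moreover, $\gamma$-directions exist whenever $\+r\ne\0$. Counting equations shows
that the feasible directions form a space of dimension at least $N$. If the
left-hand side of \eqref{eq:residual} vanishes, then
$\Delta\hat\x=\Delta\hat\z=\0$ by orthogonality, so $\Delta\theta=0$ by the
formula for the gap, and then $\dy=\0$. Thus \eqref{eq:residual} can be solved
with $\+\xi=\0$.

The starting point has $\phi=\nu\ln(N\rho^2)$. So Theorem~\ref{thm:feasible}
bounds step 1 with $L':=\ln(N\rho^2/\eps')=O(L)$. The next lemma bounds step 2.

\begin{lemma}
  Step 2 of Algorithm~\ref{alg:infeasible} uses at most
  $600(\ell+1)^2\nu(L'+2)+\ell J$ directions.
\end{lemma}

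\begin{proof}
  Step 1 runs at least one cycle, because $\eps'<N\rho^2$. Its last cycle starts
  with a gap above $\eps'$. It therefore has a parameter $\mu>\mu'$, and by
  \eqref{eq:phipsi} it starts, and hence ends, with $\psi_\mu\le\nu L'+\nu$. At
  its end the gap is at most $(N+\nu)\mu'$, so with $t:=\mu'/\mu<1$
  \begin{equation*}
    \psi_{\mu'}-\psi_\mu=\frac{\hat\x^T\hat\z}{\mu'}(1-t)+N\ln t
    \le(N+\nu)(1-t)+N\ln t\le\nu.
  \end{equation*}
  Thus step 2 begins with $\psi_{\mu'}\le\nu(L'+2)$, and at most
  $\nu(L'+2)/\bar\delta$ of its cycles have $\delta=\bar\delta$. Each of the
  others at least halves a value of $\psi_{\mu'}$ that lies between $1$ and
  $2\bar\delta<2^\ell$, so there are at most $\ell$ of them.
  Lemma~\ref{lem:cycle} applies to all these cycles.
\end{proof}

Since $\ell J=O(\lambda/\gamma^2)=O(\lambda\sqrt N/\gamma)$, the total is bounded
by \eqref{eq:main}.

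After step 2 all $N$ complementarity products lie in $[\mu'/7,4\mu']$, because
$h(1/7)>1$ and $h(4)>1$. In particular $\hat\x^T\hat\z\le4N\mu'\le4\eps'$. If
$\tau\ge1/(28N)$, then
\begin{equation*}
  \frac{\x^T\z}{\tau^2}\le4\eps'(28N)^2=\eps,\qquad
  0<\frac\theta\tau\le\frac{112\eps'}{\rho^2}\le\frac\eps{n\rho^2}.
\end{equation*}
The residual of $(\x,\y,\z)/\tau$ is $(\theta/\tau)(\bar{\+b},\bar{\+c})$, so the
returned point has the stated accuracy.

Finally, let $(\x^*,\y^*,\z^*)$ be optimal with
$\norm{(\x^*,\z^*)}_\infty\le\rho$. Complementarity gives
$\x^*+\z^*\le\rho\e$, and therefore
\begin{equation*}
  \bar{\+c}^T\x^*-\bar{\+b}^T\y^*+\bar g
  =\rho\e^T(\x^*+\z^*)+\rho^2\in(0,N\rho^2].
\end{equation*}
So for some $t\ge1$ the point $t(\x^*,\y^*,\z^*)$, completed by the values
$(t,0,0)$ for $(\tau,\sigma,\theta)$, solves \eqref{eq:embedding}. Applying
\eqref{eq:orth} to its difference from the final iterate gives
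\begin{equation*}
  \sigma\le t(\x^T\z^*+\z^T\x^*+\sigma)=\hat\x^T\hat\z\le4N\mu'.
\end{equation*}
As $\tau\sigma\ge\mu'/7$, it follows that $\tau\ge1/(28N)$, and failure is not
reported.

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:proof3}

Part (a) uses the following result of Cohen, Lee, Musco, Musco, Peng and Sidford
\cite[Lemma~1]{cohen2015}.

\begin{lemma}
  \label{lem:cohen}
  Let $C$ be a matrix with $k$ columns and let $\beta>0$. There is a diagonal
  matrix $\Omega$ with diagonal entries in $[0,1]$, at most $k\beta$ of them
  different from $1$, such that the orthogonal projector $P$ onto the range of
  $\Omega C$ has $P_{ii}\le1/\beta$ for all $i$.
\end{lemma}

It provides vectors that satisfy given linear equations and have a single large
entry.

\begin{lemma}
  \label{lem:spike}
  Let $\mathcal C\subseteq\mathbb R^n$ be a subspace of dimension $k$, let
  $F\subseteq\{1,\dots,n\}$ and $\beta\ge1$. For all but at most $k\beta$ indices
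  $j\in F$ there is a vector $\+\zeta\perp\mathcal C$, supported in $F$, with
  \begin{equation*}
    \beta-1\le\zeta_j\le\beta,\qquad |\zeta_i|\le1\ \ (i\ne j),\qquad
    \sum_{i\ne j}\zeta_i^2\le\beta.
  \end{equation*}
\end{lemma}

\begin{proof}
  Apply Lemma~\ref{lem:cohen} to the rows in $F$ of a basis matrix of
  $\mathcal C$. For $j$ with $\Omega_{jj}=1$ let $\+\zeta$ be column $j$ of
  $\beta\Omega(I-P)$, extended by zeros. Then $\+\zeta\perp\mathcal C$, and the
  bounds follow from $P_{ij}^2\le P_{ii}P_{jj}\le\beta^{-2}$ and
  $\sum_iP_{ij}^2=P_{jj}\le1/\beta$.
\end{proof}

\begin{proof}[Proof of part (a)]
  Let $\beta:=14\gamma\sqrt n+3$, so that
  $n/(6\beta)\ge\min\{n,\sqrt n/\gamma\}/102$. We show how to answer any
  $K<n/(6\beta)$ calls, choosing $A$ only at the end.

  After $k$ calls there will be subspaces $\mathcal X\perp\mathcal Z$ with
  $\dim\mathcal X+\dim\mathcal Z\le k$ such that all answers lie in
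  $\mathcal X\times\mathcal Z$. There will also be vectors $\+p\perp\mathcal X$
  and $\+q\perp\mathcal Z$ with
  \begin{subequations}
  \begin{gather}
    \label{eq:inv1}
    \e^T\+p=\e^T\+q=\+p^T\+q=n,\qquad \+p\le\tfrac32\e,\quad\+q\le\tfrac32\e,\\
    \label{eq:inv2}
    E:=\sum_i\Bigl(\min\{(p_i-1)^2,\tfrac1{16}\}
      +\min\{(q_i-1)^2,\tfrac1{16}\}\Bigr)\le\frac{k\beta}4.
  \end{gather}
  \end{subequations}
  Initially both subspaces are zero and $\+p=\+q=\e$.

  \emph{Candidates for the next pair.}
  Let $k<K$ and $F:=\{i:|p_i-1|\le\frac14,\,|q_i-1|\le\frac14\}$. By
  \eqref{eq:inv2}, $|F|\ge n-4k\beta$. Apply Lemma~\ref{lem:spike} to
  $\mathcal X+\spn\{\e,\+p,\+q\}$ and to $\mathcal Z+\spn\{\e,\+p,\+q\}$.
  Together they exclude at most $(k+6)\beta$ indices. As
  $(5k+6)\beta\le6K\beta<n$, some $j\in F$ is allowed for both. Let $\+\zeta$ and
  $\+\chi$ be the respective vectors, and define
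  \begin{equation*}
    \+p^0:=\+p,\quad\+p^1:=\+p-\+\zeta/4,\qquad
    \+q^0:=\+q,\quad\+q^1:=\+q-\+\chi/4.
  \end{equation*}
  The pair $(\+p^1,\+q^0)$ satisfies \eqref{eq:inv1}, since only entries in $F$
  change and none grows by more than $1/4$. Because $(\+p-\e)^T\+\zeta=0$, its
  value of $E$ exceeds the old one by at most
  \begin{equation*}
    \frac1{16}+\sum_{i\ne j}\Bigl(\frac{\zeta_i^2}{16}
    -\frac{(p_i-1)\zeta_i}2\Bigr)
    \le\frac{1+\beta}{16}+\frac{(p_j-1)\zeta_j}2\le\frac\beta4.
  \end{equation*}
  The same holds for $(\+p^0,\+q^1)$. On the other hand
  $\+\zeta^T\+\chi\ge(\beta-1)^2-\beta>196\gamma^2n$, so that
  \begin{equation}
    \label{eq:cross}
    (\+p^1)^T\+q^1=n+\+\zeta^T\+\chi/16>(1+12\gamma^2)n.
  \end{equation}

  \emph{Answering a call.}
  Let the call be $(D,\+r)$, where we may take $\norm{\+r}=1$. Let $\Pi$ be the
  orthogonal projector onto $(D^{-1}\mathcal X+D\mathcal Z)^\perp$, and for
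  $a,b\in\{0,1\}$ let
  \begin{equation*}
    \+u^a:=\Pi D\+p^a,\qquad \+v^b:=\Pi D^{-1}\+q^b.
  \end{equation*}
  Both $D\+p^a$ and $D\mathcal Z$ are orthogonal to $D^{-1}\mathcal X$. Hence
  $D\+p^a-\+u^a$ lies in $D\mathcal Z$, which is orthogonal to $D^{-1}\+q^b$.
  It follows that $(\+u^a)^T\+v^b=(\+p^a)^T\+q^b$.

  We claim that $\+r$ has distance at least $\gamma$ from the span of one of
  these four vectors. Otherwise $\+u^a$ and $\+v^b$ are nonzero multiples of
  $\+r+\tilde{\+u}^a$ and $\+r+\tilde{\+v}^b$, where $\tilde{\+u}^a$ and
  $\tilde{\+v}^b$ are orthogonal to $\+r$ and have squared norm less than
  $t:=\gamma^2/(1-\gamma^2)$. The multiples cancel in
  \begin{equation*}
    \frac{(\+p^1)^T\+q^1}n
    =\frac{(\+u^0)^T\+v^0\cdot(\+u^1)^T\+v^1}{(\+u^0)^T\+v^1\cdot(\+u^1)^T\+v^0}
    \le\Bigl(\frac{1+t}{1-t}\Bigr)^2=\frac1{(1-2\gamma^2)^2}\le1+12\gamma^2,
  \end{equation*}
  where the last step uses convexity in $\gamma^2\in[0,1/4]$. This contradicts
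  \eqref{eq:cross}.

  By symmetry suppose that the claim holds for $\+u^a$. Let $\+r'$ be the
  projection of $\+r$ onto $(\+u^a)^\perp$. Then $\norm{\+r'}\ge\gamma$ and
  $\+r^T\+r'=\norm{\+r'}^2\ge\gamma\norm{\+r'}$. Write
  $\+r'=\Pi\+r'+D^{-1}\x'+D\z'$ with $\x'\in\mathcal X$ and $\z'\in\mathcal Z$,
  and answer
  \begin{equation*}
    \dx:=\x'+D\Pi\+r',\qquad\dz:=\z'.
  \end{equation*}
  This satisfies \eqref{eq:angle} with $\+r+\+\xi=\+r'$. The vector $D\Pi\+r'$ is
  orthogonal to $\mathcal Z$, and $(\+p^a)^TD\Pi\+r'=(\+u^a)^T\+r'=0$. Adding it
  to $\mathcal X$ and replacing $\+p$ by $\+p^a$ therefore establishes all
  invariants for $k+1$.

  \emph{The output.}
  The answers are valid for every $A$ of rank $m$ with
  $\mathcal X\subseteq\ker A\subseteq\mathcal Z^\perp$, so the output $(\x,\z)$
  must be feasible for all these matrices. Since $K<\min\{m,n-m\}$, their kernels
  intersect in $\mathcal X$ and their row spaces in $\mathcal Z$. Hence
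  $\x\in\e+\mathcal X$ and $\z\in\e+\mathcal Z$. Now \eqref{eq:inv1} and
  $\x\ge\0$ give $n=\+p^T\x\le\frac32\e^T\x$, and likewise for $\z$. Therefore
  $\x^T\z=\e^T\x+\e^T\z-n\ge n/3$.
\end{proof}

\begin{proof}[Proof of part (b)]
  Take $\+c=\e$ and the single constraint $x_2-x_3=0$. All iterates will have
  $\z=\e$ and $x_2=\dots=x_n$. We start with $\omega:=x_1/\mu$ equal to
  $\omega_0:=n/(4\nu^2)$ and keep $\omega_0/2\le\omega\le2\omega_0\le1/2$. At the
  start only $x_1$ is below the mean of $\x$, by a factor of at most $8n$, so
  $\phi-\nu\ln(\x^T\z)\le\ln(8n)$.

  Let $a:=1$ if $\omega\le\omega_0$ and $a:=-1$ otherwise. With $g:=11\gamma$
  choose
  \begin{equation*}
    \dx:=(ax_1,bx_2,\dots,bx_n),\quad\dz:=\0,\qquad
    b:=\frac{a(1-\omega)-g}{\nu+1-\omega}.
  \end{equation*}
  Here $b$ has the sign of $a$ and $|b|\le2/\nu\le0.02$. After rescaling $\x$ so
  that $\mu=1$ we have $\+r^T(\+r+\+\xi)=g$ and
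  \begin{equation*}
    \norm{\+r+\+\xi}^2=\omega+(n+\nu-\omega)b^2\le\frac{9n}{\nu^2},\qquad
    \norm{\+r}^2=\frac{(1-\omega)^2}\omega+\frac{(\nu+1-\omega)^2}{n+\nu-\omega}
    \le\frac{12\nu^2}n.
  \end{equation*}
  Since $9\cdot12<11^2$, this is a $\gamma$-direction.

  A step $\alpha$ multiplies the gap by a convex combination of $1+\alpha a$ and
  $1+\alpha b$, with weight $\omega/(n+\nu)$ on the former. By concavity of the
  logarithm it changes $\phi$ by at least
  \begin{equation*}
    f(\alpha):=(\nu+1-\omega)\ln(1+\alpha b)-(1-\omega)\ln(1+\alpha a).
  \end{equation*}
  We have
  \begin{equation*}
    f'(\alpha)=\frac{c_0\alpha-g}{(1+\alpha a)(1+\alpha b)},\qquad
    c_0:=(1-\omega)(1-ab)-ga\ge0.47,
  \end{equation*}
  and the denominator lies in $[0.74,1.26]$ for $0\le\alpha\le1/4$. So $f$ has
  its minimum at $g/c_0$, where $f\ge-g^2/(0.74c_0)\ge-3g^2$, and increases
  afterwards. Also
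  $f(1/4)\ge0.47/(32\cdot1.26)-g/(4\cdot0.74)>0$.

  Every admissible step therefore has $\alpha<1/4$ and lowers $\phi$ by at most
  $363\gamma^2$. It multiplies $\omega$ by a factor between $1$ and
  $1+\alpha a$, which keeps $\omega$ in its range. On that range
  \begin{equation*}
    \phi-\nu\ln(\x^T\z)=-\ln\omega-(n-1)\ln(n+\nu-\omega)+\text{const}
  \end{equation*}
  varies by at most $\ln4$. To reduce the gap by $\exp(-L)$ the method must thus
  lower $\phi$ by at least $\nu L-\ln4\ge0.98\nu L$, which takes at least
  $\nu L/(400\gamma^2)$ steps.
\end{proof}

\begin{remark}
  A black-box method never needs more than $n$ calls. With $D=I$ and each $\+r$
  orthogonal to the earlier vectors $\dx+\dz$, it receives a basis of the
  feasible directions. So for $\gamma<1/\sqrt n$ the bound in (a) has the exact
  order.
\end{remark}

\section{Discussion}
\label{sec:discussion}

The conditions in \cite{schork2016} include
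$\norm{\+\xi}\le\kappa\min(\norm{D^{-1}\dx},\norm{D\dz})$ with $\kappa<1$, and
the feasible bound proved there is $O(\nu L/(1-\kappa)^4)$. By \eqref{eq:orth}
this condition implies $\norm{\+\xi}\le\norm{\+r+\+\xi}/\sqrt2$, and hence
\eqref{eq:angle} with $\gamma=1/\sqrt2$. For these directions
Theorem~\ref{thm:feasible} gives $O(\nu L)$ uniformly in $\kappa$. Its main
content lies beyond that range. Under the weaker test
$\norm{\+\xi}\le\kappa\norm{\+r}$ with any $\kappa\le1-1/n$ it gives
\begin{equation*}
  O\Bigl(\sqrt{\frac n{1-\kappa}}\;L\,\ln\frac2{1-\kappa}\Bigr)
\end{equation*}
directions, compared with $O(\sqrt nL/(1-\kappa))$ by refinement.
Theorem~\ref{thm:lower}(b) shows that this gain cannot come from a sharper
analysis of the line search.

Inexact methods with $O(\sqrt nL)$ iterations are also known in the
path-following setting \cite{gondzio2013,dexter2022,mohammadi2023}. They require
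each linear system to be solved to at least a fixed accuracy. For instance,
\cite{gondzio2013} allows a relative residual of $0.3$. For infeasible starts,
inexact methods on the original problem take $O(n^2L)$ iterations
\cite{aljeiroudi2009}, or $O(n^{3/2}L)$ with an arc search \cite{iida2024}.
Algorithm~\ref{alg:infeasible} differs from these, and from the infeasible method
of \cite{schork2016}, in that its solver acts on the bordered system
\eqref{eq:embedding}. For fixed $\gamma$ the order $\sqrt nL$ in
Theorem~\ref{thm:infeasible} is due to the embedding, which was already combined
with inexact directions in \cite{mohammadi2023}. What is new there is again the
dependence on $\gamma$.

Several ingredients have a history. Minimising over the span of weakly correlated
directions is the principle of the weak Chebyshev greedy algorithm
\cite{temlyakov2012}, and subspaces of small dimension were searched within an
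IPM in \cite{domich1991}. Triangular determinants were used to analyse greedy
algorithms in \cite{devore2013}, and a determinant measures the quality of a
learned IPM preconditioner in \cite{vladu2023}. The dyadic estimate
\eqref{eq:osc} follows the proof of the Rademacher--Menshov inequality. The proof
of Theorem~\ref{thm:lower}(a) builds a resisting oracle in the sense of
\cite{nemirovski1983} and freezes coordinates as in partial colouring
\cite{lovett2015}. An improvement from $\gamma^{-2}$ to about $\gamma^{-1}$ is
known in boosting \cite{alon2020}, by a different argument. It is also familiar
from the conjugate gradient method, which however needs a fixed positive definite
preconditioner. Here the solver may be nonlinear and may change from call to
call.

The results count directions. By Remark~\ref{rem:cost} the subspace search
becomes expensive for small $\gamma$, so a saving in time follows only when the
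solver dominates the cost. Theorem~\ref{thm:lower}(a) concerns deterministic
methods and a constant reduction of the gap, and does not address the dependence
on $L$. The factor $\ln(2/\gamma)$ between the bounds originates in
\eqref{eq:osc}. Whether it can be removed is left open.

\end{document}
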